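# The Exact Price of Backtracking for Estimating Sequences with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated method of Dosti, Vorobyov and Charalambous for strongly convex composite problems combines a memory term with a line search that can both raise and lower the Lipschitz estimate. We determine the best worst-case performance that these two devices can deliver after $t\sqrt\kappa$ iterations, when the condition number $\kappa$ tends to infinity with $t$ fixed. The total memory weight and the initial curvature $\gamma_0$ are assumed to be at most a fixed multiple of the strong convexity parameter. We construct a smooth function on which every memory rule and every line search that respects the sufficient decrease test leave a relative error of at least $10^{-3}e^{-\sqrt2t}$. For backtracking with factors $\eta_u>1>\eta_d$ and irrational $\ln\eta_d/\ln\eta_u$, the exponent drops from $\sqrt2$ to $2\sqrt2(1-\eta_u^{-1/2})/\ln\eta_u$. Both bounds are attained up to absolute constants, the second by an admissible fading memory together with a floor on the estimates. For the recommended factors the exponent is $1.195\ldots$, which contradicts the rate stated for the method.

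## I. Introduction

Accelerated first-order methods are usually run with a line search, because the Lipschitz constant $L$ of the gradient is seldom known. The search in FISTA [3] can only raise its estimate of $L$. Later schemes [4]–[7] also lower it, so as to take longer steps where the objective is flat. The method of [1] combines such a search with estimating sequences that remember their earlier centers. Its stated rate [1, Theorem 4] is of order $\exp(-k\sqrt{\sigma_k/L_k})$. Here $L_k$ is the current estimate, and memory raises $\sigma_k$ from the strong convexity parameter $\mu$ to $2\mu$. The choice of other memory terms and the analysis of the dynamics of $\sigma_k/L_k$ are both left open in [1].

Let $\kappa=L/\mu$, and call $c$ the *exponent* of a method whose error behaves as $\exp(-ck/\sqrt\kappa)$. For constant steps, exponents are now well understood. The Fast Gradient Method (FGM) [2] has exponent $4/3$, by the upper bound of Gannot [8] and the lower bound of Pokutta and Stellato [9]. A different momentum gives $\sqrt2$, also for composite objectives [10]–[12]. The work closest to ours is that of Pasechnyuk-Vilensky and Takáč [13]. It shows that $\sqrt2$ is optimal for constant momentum with step $1/L$, and it bounds stationary methods with fixed finite memory in terms of their limiting flow.

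The lower bounds of [9], [13] do not extend to a line search. They prescribe one trajectory of a recursion with constant coefficients, whereas a line search may accept longer steps and leave that trajectory. The oracle bound of Drori and Taylor [14] does cover adaptive methods, but it gives only the exponent $2$, which other methods attain [15]. On the side of upper bounds, there are guarantees in terms of averages of the accepted estimates [5], [6]. Their worst case is usually evaluated through $L_k\le\eta_uL$. A tight analysis is known for gradient descent with exact line search [16], but we know of none for the exponent of an accelerated method with backtracking.

This paper provides one, in the regime $k=t\sqrt\kappa$ with $t$ fixed and $\kappa\to\infty$. The memory weight and $\gamma_0$ are $O(\mu)$ throughout.

- We give an explicit convex term that *jams* the line search. When it is added, in new variables, to any smooth strongly convex function, the test rejects every estimate below $(1-\varepsilon)L$ after an initial phase.
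- We deduce that no combination of adaptive memory and line search has an exponent above $\sqrt2$, even if rejected trials are free.
- For backtracking with factors $\eta_u,\eta_d$ whose logarithms have an irrational ratio, we show that the best exponent is exactly $\sqrt2\,\chi$, where
$$\chi=\frac{2(1-\eta_u^{-1/2})}{\ln\eta_u}.$$
A memory rule allowed in [1] attains it, provided the estimates are kept above a floor $\ell$ with $\mu\ll\ell\le L$.
- We show that [1, Theorem 4] fails for the parameters recommended there, on smooth functions and by an unbounded factor.

Section II defines the class of methods. Section III constructs the hard functions, and Section IV gives the matching bounds. Section V evaluates them and Section VI discusses their scope. The proofs are collected in the Appendix.

## II. Preliminaries

An *instance* consists of a function $F=f+g$ on a Euclidean space and a point $x_0$ with $F(x_0)<\infty$. The function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $g$ is proper, closed and convex. We write $\Delta_k=F(x_k)-\min F$.

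**Definition 1.** Fix $\Gamma\ge2$. A *run* starts from $v_0=x_0$ and $\gamma_0\in[0,\Gamma\mu]$. At iteration $k$ it chooses, in any way,
$$m_k\in[0,(\Gamma-1)\mu],\qquad \bar v_k\in\operatorname{conv}\{v_0,\dots,v_k\},\qquad L_k\ge\sigma_k:=\mu+m_k .$$
It then computes $\alpha_k\in(0,1]$ and the new iterates from
$$L_k\alpha_k^2=\gamma_{k+1}=(1-\alpha_k)\gamma_k+\alpha_k\sigma_k,\tag{1}$$
$$y_k=\frac{\gamma_{k+1}x_k+\alpha_k\gamma_kv_k+\alpha_k^2m_k\bar v_k}{\gamma_{k+1}+\alpha_k\gamma_k+\alpha_k^2m_k},\tag{2}$$
$$x_{k+1}=\operatorname{prox}_{g/L_k}\big(y_k-\nabla f(y_k)/L_k\big),\qquad r_k=L_k(y_k-x_{k+1}),\tag{3}$$
$$\gamma_{k+1}v_{k+1}=(1-\alpha_k)\gamma_kv_k+\alpha_k(\mu y_k+m_k\bar v_k-r_k).\tag{4}$$
The choices must pass the sufficient decrease test
$$f(x_{k+1})\le f(y_k)+\langle\nabla f(y_k),x_{k+1}-y_k\rangle+\tfrac{L_k}2\|x_{k+1}-y_k\|^2.\tag{5}$$

These are the accepted iterations of [1, Algorithm 1], with $m_k=\sum_j\beta_{j,k}\gamma_j$ and $m_k\bar v_k=\sum_j\beta_{j,k}\gamma_jv_j$. The restriction $m_k\le\mu$ of [1] corresponds to $\Gamma=2$. The condition $L_k\ge\sigma_k$ says that $\alpha_k\le1$, as assumed in [1, Lemma 2].

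Given $\eta_u>1$ and $\eta_d\in(0,1)$, *backtracking* starts from a guess $L_{-1}$ and takes for $L_k$ the first accepted value among $\eta_u^j\eta_dL_{k-1}$, $j=0,1,\dots$. More generally, we call a run *geometric* if $L_k\in L_0\eta_d^k\eta_u^{\mathbb Z}$ for all $k$.

Dividing $F$ by $\mu$, we assume from now on that $\mu=1$, so that $L=\kappa$. We use the time step, the elapsed time, the velocity and two forces:
$$h_k=L_k^{-1/2}\le1,\quad T_k=\sum_{j<k}h_j,\quad p_k=\sqrt{\gamma_k}\,(v_k-x_k),\quad a_k=m_k(\bar v_k-y_k),\quad \varphi_k=y_k-r_k .$$

**Lemma 1.** *Every run has the following properties.*

*(a) The numbers $\nu_k=\sqrt{\gamma_k\gamma_{k+1}}/(\gamma_k+\alpha_k\sigma_k)$ and $\tilde\nu_k=\gamma_{k+1}/(\gamma_k+\alpha_k\sigma_k)$ lie in $[0,1]$, and*
$$y_k=x_k+h_k\nu_kp_k+h_k^2\tilde\nu_ka_k,\qquad x_{k+1}=y_k-h_k^2r_k,\tag{6}$$
$$p_{k+1}=(1-\alpha_k)\frac{x_{k+1}-x_k}{h_k}+\alpha_kh_ka_k.\tag{7}$$

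*(b) The point $v_{k+1}$ is a convex combination of $v_k$, $\bar v_k$ and $\varphi_k$, in which $\varphi_k$ has weight $h_k/\sqrt{\gamma_{k+1}}$. Moreover, $\min\{T_k,1\}/4\le\sqrt{\gamma_k}\le\sqrt\Gamma$.*

*(c) For every $x$,*
$$F(x)\ge F(x_{k+1})+\langle r_k,x-y_k\rangle+\tfrac12h_k^2\|r_k\|^2+\tfrac12\|x-y_k\|^2.\tag{8}$$
*The quantity $E_k=(2\Delta_k+\|p_k\|^2)^{1/2}$ satisfies $E_{k+1}\le E_k+2h_k\|a_k\|$.*

The next lemma bounds the iterates even when $\gamma_0=0$.

**Lemma 2.** *Let $x_0=0$, let $|\cdot|$ be a seminorm, and let $R\ge1$ and $T_k\le t$. Suppose that $|\varphi_j|\le R(1+|y_j|)+e_j$ for $j<k$, where $e_j\ge0$. Then $|x_k|$, $|v_k|$, $|y_k|$ and $|p_k|$ are at most*
$$C\Big(1+\sum_{j<k}h_je_j/\sqrt{\gamma_{j+1}}\Big),$$
*where $C$ depends only on $R$, $\Gamma$ and $t$.*

We also need Weyl's theorem in its uniform form [18, Ch. 1]. If $\varrho$ is irrational and $\phi$ is Riemann integrable on $[0,1]$, then $N^{-1}\sum_{k<N}\phi(\{s+k\varrho\})\to\int_0^1\phi$ uniformly in $s$. Here $\{\cdot\}$ is the fractional part.

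For $A>0$, let $\hat L_k(A)$ be the unique element of $L_0\eta_d^k\eta_u^{\mathbb Z}$ in $[A,\eta_uA)$. It has the form $A\eta_u^{\{s+k\varrho\}}$ with $\varrho=\ln\eta_d/\ln\eta_u$. For irrational $\varrho$ we therefore have
$$\frac1N\sum_{k<N}\sqrt{A/\hat L_k(A)}\ \longrightarrow\ \int_0^1\eta_u^{-s/2}\,ds=\chi,\quad\text{uniformly in }A\text{ and }L_0.\tag{9}$$

## III. Proposed Construction

The hard function is a sum $f_0(u)+q(\xi,z)$ in separate variables. The term $f_0$ makes the error decay slowly as a function of the time $T_k$. The term $q$ prevents time from advancing by much more than $L^{-1/2}$ per iteration.

The first term is an auxiliary tool. It reveals one coordinate at a time, like Nesterov's worst-case quadratic [2], and its links are Huber functions, as in the examples of [17]. For small $\delta>0$ put
$$\rho=1-\delta,\qquad n=\lceil\delta^{-2}\rceil,\qquad P_i=(\rho^i-\rho^{n+1})/\delta,\qquad d_i=\delta\rho^{i+1}.$$
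For $u\in\mathbb R^{n+1}$ define
$$f_0(u)=\tfrac12\|u\|^2-P_0u_0+\sum_{i=1}^n\psi_i(u_{i-1}-u_i-d_{i-1}),\qquad \psi_i(s)=\max_{0\le p\le P_i}\big(ps-\tfrac12\delta^3p^2\big).\tag{10}$$
This function is $1$-strongly convex, and its gradient has a Lipschitz constant that depends only on $\delta$.

**Lemma 3.** *Fix $\Gamma$ and $T>0$, and let $\delta$ be small enough. Then $f_0(0)-\min f_0\ge1$. Consider a run from the origin on the sum of $f_0$ and a function of other variables. If $T_k\le T$ and $h_j\le\delta^2$ for all $j<k$, then the $u$-block $u^k$ of $x_k$ satisfies*
$$f_0(u^k)-\min f_0\ge\tfrac15e^{-\sqrt2T}\big(f_0(0)-\min f_0\big).$$

By itself, $f_0$ is easy for a line search, which accepts steps of a size independent of $L$. The second term removes this possibility.

Let $\lambda=2\Gamma+1$. Define $w_0=0$, $w_1=1$ and $w_{i+1}=(\lambda+2)w_i-w_{i-1}$. For an integer $I$, let $w=(w_1,\dots,w_I)$, let $S(x)=\langle w,\xi\rangle$ for $x=(u,\xi,z)$, and let $A_I$ be the $I\times I$ matrix $\operatorname{tridiag}(-1,2,-1)$. For $s_0>0$ and $\varepsilon\in(0,1)$ put
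$$L'=(1-\tfrac\varepsilon2)L,\qquad\theta=L^{-2/5},\qquad M=\lceil L^{7/10}\rceil,\qquad s_l=s_0+lL^{-3/5}.$$
For $\xi\in\mathbb R^I$ and $z\in\mathbb R^M$ define
$$q=\tfrac12\|\xi\|^2+\tfrac12\|z\|^2+\tfrac12\xi^TA_I\xi-\xi_1+J,\qquad J=\frac{L'}2\sum_{l=1}^M\big(\theta(S-s_l)-z_l\big)_+^2.\tag{11}$$

The idea behind (11) is as follows. Apart from its last entry, $A_Iw$ equals $-\lambda w$. For a long time, $S$ therefore moves like a coordinate of negative curvature, and no memory term can stop it. Each threshold $s_l$ that it crosses brings a new stiff coordinate $z_l$ into contact. The new contacts dominate the gradient and so control the test, but their total effect on $S$ vanishes as $L\to\infty$.

**Theorem 1.** *Fix $\Gamma$, $t>0$, $\varepsilon\in(0,1)$ and $\bar h>0$. There are $I$ and $s_0$ such that the following holds for any $1$-strongly convex $f_0$ with Lipschitz gradient and all sufficiently large $L$. The function $f=f_0+q$ is $1$-strongly convex with $L$-Lipschitz gradient, and $q(0)-\min q\le1/2$. Every run on $f$ from the origin satisfies*
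$$h_k\le\bar h\ \text{ whenever }T_k\le t,\qquad L_k\ge(1-\varepsilon)L\ \text{ whenever }1\le T_k\le t.$$

The function is fixed in advance and does not depend on the run.

## IV. Convergence Analysis

We first show that the decay $e^{-\sqrt2T}$ of Lemma 3 can be attained with varying steps. Given a floor $\ell$ on the estimates, consider the *fading memory*
$$\gamma_0=2,\quad m_0=m_1=0,\quad \bar v_2=v_1,\qquad m_k=1,\quad\bar v_{k+1}=\bar v_k+\sqrt{\ell/L_k}\,(v_k-\bar v_k)\quad(k\ge2).\tag{12}$$
Here $\bar v_k\in\operatorname{conv}\{v_1,\dots,v_{k-1}\}$ and $\gamma_j\ge1$. The corresponding weights thus satisfy $\beta_{j,k}\in[0,1]$ and $m_k\le\min\{\gamma_k,\mu\}$, as [1] requires. When $L_k\equiv\ell$, rule (12) is the one-step memory used in the experiments of [1].

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $\ell\ge C$, then on every instance, every run that uses (12) and has $L_k\ge\ell$ for all $k$ satisfies*
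$$\Delta_k\le C\exp\big(-\sqrt2\,(1-C\ell^{-1/2})\,T_k\big)\,\Delta_0 .$$

The proof subtracts $\frac12\|x_k-x^*\|^2$ from the usual potential and recovers that term at the end, as is done in [10], [12]. The fading rate in (12) makes the memory terms telescope when $L_k$ varies.

By *backtracking with floor $\ell$* we mean backtracking that starts from $L_{-1}=\ell$ and also rejects every trial below $\ell$. We can now state the main result.

**Theorem 3.** *Fix $\Gamma\ge2$ and $t>0$, and let $N=\lfloor t\sqrt\kappa\rfloor$. In parts 2 and 3, also fix $\eta_u>1$ and $\eta_d\in(0,1)$ with $\ln\eta_d/\ln\eta_u$ irrational. The following hold for all sufficiently large $\kappa$.*

1. *There is an instance with $g=0$ on which every run satisfies*
$$\Delta_k\ge10^{-3}e^{-\sqrt2\,t}\Delta_0>0\quad\text{for all }k\le N.$$
2. *There is an instance with $g=0$ on which every geometric run satisfies*
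$$\Delta_k\ge10^{-3}e^{-\sqrt2\,\chi t}\Delta_0>0\quad\text{for all }k\le N.$$
3. *Let $\ell=\ell(\kappa)\le L$ tend to infinity. On every instance, rule (12) combined with backtracking with floor $\ell$ satisfies*
$$\Delta_N\le Ce^{-\sqrt2\,\chi t}\Delta_0,$$
*where $C$ is an absolute constant. With $L_k\equiv\ell=L$ instead, $\Delta_N\le Ce^{-\sqrt2\,t}\Delta_0$.*

The instances in parts 1 and 2 have dimension $O(\kappa^{7/10})$.

For $\gamma_0\in[0,\mu]$, the bound stated in [1, Theorem 4] reads, in our notation,
$$\Delta_k\le\frac{\mu(L_{-1}+\gamma_0)\|x_0-x^*\|^2}{4L_k\sinh^2\!\big(\frac{k+1}2\sqrt{\sigma_k/L_k}\big)}.\tag{13}$$
It applies the latest estimate to all past iterations, and Theorem 3 shows that this is not permissible.

**Corollary 1.** *Consider [1, Algorithm 1] with $\gamma_0=0$, the one-step memory $\beta_{k-1,k}=\min\{1,\mu/\gamma_{k-1}\}$, the factors $\eta_u=2$ and $\eta_d=0.9$, and the initial guess $L_{-1}=L$. The ratio of the left side of (13) to its right side is unbounded over iterations and instances with $g=0$.*

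## V. Numerical Values

The table evaluates the exact exponent of Theorem 3. It also lists the exponent that Theorem 2 would give with the usual estimate $L_k\le\eta_uL$.

| $\eta_u$ | 1.1 | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|---|
| Exact, $\sqrt2\chi$ | 1.381 | 1.280 | 1.195 | 1.020 | 0.840 |
| From $L_k\le\eta_uL$ | 1.348 | 1.155 | 1.000 | 0.707 | 0.447 |

The exponent does not depend on $\eta_d$ as long as the ratio of logarithms is irrational, which is the case for $\eta_u=2$ and $\eta_d=0.9$. For these factors the best exponent is below the value $4/3$ of FGM with known $L$, whatever memory is used.

## VI. Conclusion and Discussion

For ill-conditioned problems and fixed accuracy, adaptive memory and line search together cannot improve on the exponent $\sqrt2$ of a well-tuned constant step. Backtracking with incommensurate factors loses exactly the factor $\chi$. The reason is that one convex function can hold the estimates essentially above $L$, where their logarithms equidistribute.

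Several cases are not covered. Our lower bounds let $\kappa\to\infty$ before $t\to\infty$, and the opposite order of limits, used in [9], [13], remains open for line search. They also exclude initializations with $\gamma_0$ of order $L$, and tests other than (5). Finally, for the one-step memory of [1] under backtracking, we have proved that the exponent is at most $\sqrt2\chi$, but not that it equals this value.

## Appendix

Within a single iteration we often drop the index $k$ and mark the next iterate by a prime.

### Proof of Lemma 1

(a) By (1), $\alpha^2=h^2\gamma'$ and $\gamma'+\alpha\gamma=\gamma+\alpha\sigma$. The latter number is at least $\gamma$ and at least $\gamma'$, so $\nu,\tilde\nu\in[0,1]$. Equation (2) says that
$$\gamma'(y-x)=\alpha\gamma(v-y)+\alpha^2a.$$
Substituting $v-y=(v-x)-(y-x)$ gives (6). Equation (4) says that $\gamma'(v'-y)=(1-\alpha)\gamma(v-y)+\alpha(a-r)$. Multiplying it by $\alpha/\gamma'$ and using the last display, we get
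$$\alpha(v'-y)=(1-\alpha)(y-x)+\alpha h^2a+(x'-y).$$
Subtracting $\alpha(x'-y)$ and dividing by $h$ gives (7).

(b) The first claim is (4), because $\alpha/\gamma'=h/\sqrt{\gamma'}$. Next, $\gamma'$ is a convex combination of $\gamma$ and $\sigma\in[1,\Gamma]$, so the properties $\gamma\le\Gamma$ and $\gamma\ge1/2$ persist. If $\gamma<1/2$, then $\gamma'-\gamma\ge\alpha/2=h\sqrt{\gamma'}/2$, and hence $\sqrt{\gamma'}-\sqrt\gamma\ge h/4$.

(c) We have $r-\nabla f(y)\in\partial g(x')$. Adding the subgradient inequality, strong convexity of $f$ at $y$, and (5) gives (8). At the point $x_k$, (8) implies
$$2\Delta'+\|x'-x\|^2/h^2\le2\Delta+\|y-x\|^2/h^2 .$$
By (6) and (7), $\|y-x\|/h\le\|p\|+h\|a\|$ and $\|p'\|\le\|x'-x\|/h+h\|a\|$. The triangle inequality in $\mathbb R^2$ completes the proof. ∎

### Proof of Lemma 2

Let $D_k=\max_{j\le k}(|x_j|+|p_j|)$ and $G_k=\max\{R(1+D_k),\ \max_{j\le k}|v_j|\}$. Since (2) is a convex combination, $|y|\le G$. Hence $|a|\le2\Gamma G$ and $|r|\le3RG+e$. By (6) and (7),
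$$|y|\le D+2\Gamma hG,\qquad D'\le D+Ch(G+e).$$
By Lemma 1(b),
$$|v'|\le\max\{G,R(1+|y|)\}+he/\sqrt{\gamma'}\le(1+2R\Gamma h)G+he/\sqrt{\gamma'}.$$
As $\gamma'\le\Gamma$, it follows that $G'\le(1+Ch)G+Che/\sqrt{\gamma'}$. Iterating from $G_0=R$ proves the claim. ∎

### Proof of Lemma 3

Here $C$ depends only on $\Gamma$, and $o(1)$ refers to $\delta\to0$.

The derivative $\psi_i'(s)$ is the projection of $s/\delta^3$ onto $[0,P_i]$. At the point $u_i^*=\rho^i$, the argument of $\psi_i$ is $\delta^2\rho^{i-1}\ge\delta^3P_i$, so $\psi_i'=P_i$. Since $P_i-P_{i+1}=\rho^i$ and $P_{n+1}=0$, this point is the minimizer. From $f_0(0)=0$ and $\psi_i\ge0$ we get, for small $\delta$,
$$1\le\tfrac12\|u^*\|^2\le f_0(0)-\min f_0\le P_0\le1/\delta.\tag{14}$$

Let $k_0=0$, and let $k_{i+1}$ be the first iteration at which coordinate $i$ of $y$ exceeds $d_i$ in absolute value. Coordinate $i$ of $\varphi$ is $\psi_i'-\psi_{i+1}'$, with the conventions $\psi_0'=P_0$ and $\psi_{n+1}'=0$. By induction on $j$, the coordinates $i,\dots,n$ of $x_j,v_j,y_j$ vanish for $j\le k_i$. In particular, $k_{i+1}>k_i$.

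Suppose that $k_{i+1}<k$. Put
$$\tau=T_{k_{i+1}}-T_{k_i},\qquad t_j=T_j-T_{k_i},\qquad P=\rho^i/\delta,$$
so that $d_i=\delta^2\rho P$. Up to (15), all vectors stand for their coordinate $i$.

For $k_i\le j<k_{i+1}$ we have $\psi_{i+1}'=0$, so $|\varphi_j|\le P$. Lemma 1(b) then gives $|v_j|\le\zeta P$ for $j\le k_{i+1}$, where
$$\zeta=\min\big\{1,\ 4\tau/\min\{T_{k_i},1\}\big\}.$$
Hence $|a_j|+|r_j|\le Q:=P(1+\Gamma\zeta+2\Gamma\delta^2)$ for $k_i\le j<k_{i+1}$. By (6) and (7),
$$|p_{j+1}|\le Qt_{j+1},\qquad|x_{j+1}|\le|x_j|+Qh_jt_{j+1}.$$
At $j=k_{i+1}$, solving (6) for $y_j$ gives $|y_j|\le|x_j|+h_j|p_j|+h_j^2\Gamma|\bar v_j|\le|x_j|+Qh_jt_{j+1}$. Therefore
$$d_i<Q\sum_{j=k_i}^{k_{i+1}}h_jt_{j+1}\le\tfrac12Q(\tau+2\delta^2)^2,$$
that is,
$$(\tau+2\delta^2)^2>\frac{2\delta^2\rho}{1+\Gamma\zeta+2\Gamma\delta^2}.\tag{15}$$

Since $\zeta\le1$, we always have $\tau\ge\delta/C$. If $T_{k_i}\ge\sqrt\delta$, then either $\tau\ge2\delta$ or $\zeta\le8\sqrt\delta$. In both cases $\tau\ge\sqrt2\,\delta(1-C\sqrt\delta)$. It follows that every $i$ with $k_i<k$ satisfies
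$$i\le1+\frac C{\sqrt\delta}+\frac{T}{\sqrt2\,\delta(1-C\sqrt\delta)}=\frac{T/\sqrt2+o(1)}\delta .$$
All later coordinates of $u^k$ vanish. Summing $\rho^{2j}$ over these coordinates gives
$$f_0(u^k)-\min f_0\ge\tfrac12\|u^k-u^*\|^2\ge\frac{e^{-\sqrt2T}-o(1)}{4\delta}.$$
Together with (14), this proves the lemma. ∎

### Proof of Theorem 1

We consider only iterations $k$ with $T_k\le t$, so that $T_{k+1}\le t+1$.

*Choice of constants.* Let $W=2(\lambda+2)$ and $|x|_W=\sum_iW^i|\xi_i|$. Let $C_0$ be twice the constant of Lemma 2 for $R=2W$ and time $t+1$. It depends only on $\Gamma$ and $t$. Choose $I$ with $2^{-I}C_0\le1/4$, and put
$$C_1=(2+256\Gamma)\sqrt\Gamma,\qquad c_1=\frac{1-e^{-C_1/8}}{16C_1}.$$
Decreasing $\bar h$, we may assume that
$$C_1\bar h\le\tfrac13,\qquad2\Gamma C_0\bar h\le c_1,\qquad\bar h^2\le c_1 .$$
In particular, $\bar h\le1/8$ and $\sqrt\Gamma\,\bar h\le1/2$. Set $s_0=\bar h^2/8$.

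Below, $C$ may depend on everything except $L$ and the run. The symbol $o(1)$ refers to $L\to\infty$, uniformly over runs and iterations.

Since $\theta\sqrt M=O(L^{-1/20})$, the gradient of $q$ has Lipschitz constant at most $5+L'(1+\theta^2M\|w\|^2)$, which is below $L$ for large $L$. Since $\|\nabla q(0)\|=1$, strong convexity gives $q(0)-\min q\le1/2$.

*Notation.* Let $X_k,Y_k,V_k,\Pi_k$ be the values of $S$ at $x_k,y_k,v_k,p_k$, and let
$$Z_k=\max\{s_0,Y_0,\dots,Y_{k-1}\}.$$
Put $b_k=-\nabla_zJ(y_k)\ge0$ and $B_k=\theta\sum_lb_{k,l}$. The $z$-block of $\varphi_k$ is $b_k$. Its $\xi$-block is $\mathbf e_1-A_I\xi-B_kw$, where $\xi$ is the block of $y_k$. Moreover,
$$\|\nabla J(y_k)\|^2\ge\|b_k\|^2=2L'J(y_k),\qquad B_k\le\theta\sqrt M\,\|b_k\|.\tag{16}$$

If $s_l\ge Z_k$, then by induction the coordinate $z_l$ of $x_j,v_j,y_j$ vanishes for $j\le k$. When $Z_k\le L^{1/10}$, there is such a threshold within $L^{-3/5}$ of $Z_k$. In that case,
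$$J(y_k)\ge\tfrac{L'\theta^2}2\big(Y_k-Z_k-L^{-3/5}\big)_+^2,\qquad J(x_k)\ge\tfrac{L'\theta^2}2\big(X_k-Z_k-L^{-3/5}\big)_+^2.\tag{17}$$

*Step 1: the iterates are bounded.* Write $f=\tilde f+J$. Both $\|\nabla\tilde f(0)\|$ and the Lipschitz constant of $\nabla\tilde f$ are at most $C$. Let $k_c$ be the first iteration with $Y_k>s_0$, if there is one. Before it, $\nabla J(y_k)=0$. Lemma 2 with the Euclidean norm thus bounds $x_k,v_k,y_k,p_k$ by $C$ for $k\le k_c$.

By (6), $\|y_k\|\le CT_{k+1}$ for these $k$. Since $Y_{k_c}>s_0$, we get $T_{k_c+1}\ge1/C$. Lemma 1(b) now gives
$$\gamma_{k+1}\ge1/C\quad\text{for }k\ge k_c,\text{ and in particular whenever }B_k>0.\tag{18}$$

We have $\|x^*\|\le C$ and $E_0\le C$, and so $\|x_k\|\le C+E_k$. For $k>k_c$, (18) gives $\|v_k\|\le\|x_k\|+C\|p_k\|$. Hence $\|a_k\|\le C(1+\max_{j\le k}E_j)$ for all $k$. Lemma 1(c) and Gronwall's inequality give $E_{k+1}\le C$. All iterates, including $x_{k+1}$ and $v_{k+1}$, are therefore bounded by $C$, and (17) applies at both $k$ and $k+1$.

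*Step 2: the reaction of $J$ on $\xi$ is small.* By Lemma 1(b), the $z$-blocks of all $v_k$ are nonnegative. Summing (4) over $k<K$ gives, entrywise in the $z$-block,
$$\sum_{k<K}\alpha_kb_k\le\gamma_Kv_K+\sum_{k<K}\alpha_k\gamma_kv_k .$$
The right side has norm at most $C$, so $\sum_k\alpha_kB_k\le C\theta\sqrt M$. Put $\omega_k=\|w\|^2B_k$. By (18),
$$\Omega:=\sum_kh_k\omega_k=o(1).\tag{19}$$

We have $|\varphi_k|_W\le2W(1+|y_k|_W)+CB_k$. Lemma 2, (18) and (19) give $|y_k|_W\le C_0$ and $|v_k|_W\le C_0$ for large $L$. Since $0\le w_i\le(\lambda+2)^{i-1}$, we obtain
$$|S(a_k)|\le2\Gamma C_0,\qquad|w_{I+1}\xi_I|\le2^{-I}C_0\le\tfrac14 .$$
By the definition of $w$, $A_Iw=-\lambda w+w_{I+1}\mathbf e_I$. Therefore
$$S(\varphi_k)=1+\lambda Y_k-w_{I+1}\xi_I-\omega_k\ge\tfrac34+\lambda Y_k-\omega_k.\tag{20}$$

*Step 3: what the test implies.* Call an iteration *long* if $L_k<(1-\varepsilon)L$. Since $r=\nabla\tilde f(y)+\nabla J(y)$, the test (5) and convexity of $\tilde f$ give
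$$2J(x')+h^2\big(\|\nabla J(y)\|^2-\|\nabla\tilde f(y)\|^2\big)\le2J(y).$$
By (16), this implies $2J(x')+2(h^2L'-1)J(y)\le Ch^2$. In a long iteration, $h^2L'-1\ge\varepsilon Lh^2/2$. Using (16) once more, we find that every long iteration satisfies
$$J(x_{k+1})\le C,\qquad J(y_k)\le C/L,\qquad\omega_k=o(1).\tag{21}$$

*Step 4: $S$ keeps moving.* Let $N_k=\max_{j\le k}\max\{-X_j,-V_j\}\ge0$, so that $Y_k\ge-N_k$. As long as $\lambda N_k\le3/4$, (20) gives $S(\varphi_k)\ge-\omega_k$. Lemma 1(b), (18) and the identity $x'=(1-h^2)y+h^2\varphi$ then give $N_{k+1}\le N_k+Ch_k\omega_k$. By induction, $N_k\le C\Omega=o(1)$.

Since $\lambda=2\Gamma+1$, it follows that
$$S(a_k)\ge-\Gamma(Y_k)_+-o(1),\qquad-S(r_k)\ge\tfrac34+2\Gamma(Y_k)_+-\omega_k-o(1).$$
Substituting these bounds into (6) and (7), we get for large $L$
$$X_{k+1}\ge Y_k+h_k^2(\tfrac12-\omega_k),\qquad X_{k+1}\ge X_k+h_k\nu_k\Pi_k+h_k^2(\tfrac12-\omega_k),\tag{22}$$
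$$\Pi_{k+1}\ge(1-\alpha_k)\nu_k\Pi_k+h_k(\tfrac14-\omega_k)\qquad\text{if }\alpha_k\le\tfrac12.\tag{23}$$

Suppose that $h_j\le\bar h$ for all $j<k$. Then $\alpha_j\le1/2$ for these $j$, and (23) gives $\Pi_j\ge-\Omega$ for $j\le k$. Summing (22) shows that $X_k\ge Y_j-o(1)$ for all $j<k$. Together with $X_k\ge-o(1)$, this gives
$$X_k\ge Z_k-s_0-o(1).\tag{24}$$

*Step 5: every $h_k$ is at most $\bar h$.* Otherwise, let $k$ be the first iteration with $h_k>\bar h$. For large $L$ it is long. By (22) and (24), $X_{k+1}\ge Z_k+\bar h^2/4$. Hence either $Y_k\ge Z_k+\bar h^2/8$ or $X_{k+1}\ge Z_{k+1}+\bar h^2/8$. By (17), one of $J(y_k)$ and $J(x_{k+1})$ is then at least $L^{1/5}/C$. This contradicts (21).

*Step 6: no iteration with $T_k\ge1$ is long.* If $T_j\ge1/4$, then $\gamma_j\ge1/256$, and so
$$(1-\alpha_j)\nu_j\ge\frac{(1-\alpha_j)^2}{1+256\Gamma\alpha_j}\ge1-C_1h_j\ge\tfrac23 .$$
The first such $j$ has $T_j\le3/8$. Iterating (23) from that index gives
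$$\Pi_j\ge\frac{1-e^{-C_1/8}}{4C_1}-o(1)\ge3c_1\qquad\text{whenever }T_j\ge\tfrac12 .$$
For these $j$, the bounds $h_j\omega_j\le\Omega$ and $h_j|S(a_j)|\le c_1$, inserted in (22) and (6), yield
$$X_{j+1}\ge X_j+c_1h_j,\qquad Y_j\ge X_j+c_1h_j.\tag{25}$$

Let $T_k\ge1$, and let $j_1$ be the first index with $T_{j_1}\ge1/2$. Then $T_k-T_{j_1}\ge3/8$. By (24), (25) and $s_0\le c_1/8$, we have $X_k\ge Z_{j_1}$. For $j_1\le j<k$, (22) and (25) give
$$X_k\ge X_{j+1}\ge Y_j+h_j^2(\tfrac12-\omega_j).$$
If iteration $j$ is long, the last term is nonnegative by (21). Otherwise $h_j^2\omega_j\le h_j\Omega=o(L^{-1/2})$. Thus $X_k\ge Z_k-o(L^{-1/2})$.

Suppose that iteration $k$ is long. Then $h_k\ge L^{-1/2}$, and (25) gives $Y_k-Z_k\ge(c_1-o(1))L^{-1/2}$. By (17),
$$J(y_k)\ge\theta^2/C=L^{-4/5}/C.$$
This contradicts the bound $J(y_k)\le C/L$ in (21). ∎

### Proof of Theorem 2

All constants in this proof are absolute. Translate so that $x^*=0$ and $\min F=0$. The function $H=F-\frac12\|\cdot\|^2$ is convex and nonnegative, and $H(0)=0$.

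Put $\epsilon=\ell^{-1/2}$, so that $h_k\le\epsilon$. By (1) and (12), $2-3\epsilon\le\gamma_k\le2$. Hence
$$\sqrt2(1-2\epsilon)h_k\le\alpha_k\le\sqrt2\,h_k.\tag{26}$$
Let $\mathcal V_k=H(x_k)+\frac{\gamma_k}2\|v_k\|^2$. Consider an iteration $k\ge2$, and write $\Sigma=\|x\|^2+\|\bar v\|^2+\mathcal V+\mathcal V'$.

*One step for $\mathcal V$.* Since $\|x'\|^2\ge\|y\|^2-2h^2\langle y,r\rangle$, inequality (8) implies, for every $\tilde x$,
$$H(\tilde x)\ge H(x')-\langle\varphi,\tilde x-y\rangle+\tfrac12h^2\big(\|\varphi\|^2-\|y\|^2\big).$$
Let $D=\gamma'+\alpha\gamma+\alpha^2$ and $\vartheta=\gamma'/D=1-\alpha+O(\alpha^2)$. Combine this inequality at $\tilde x=x$ and at $\tilde x=0$, with weights $\vartheta$ and $1-\vartheta$. Also write
$$v'=\tilde v+\alpha\varphi/\gamma',\qquad\tilde v=\big((1-\alpha)\gamma v+\alpha\bar v\big)/\gamma',$$
and expand $\frac{\gamma'}2\|v'\|^2$. The terms in $\|\varphi\|^2$ cancel, and we obtain
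$$\mathcal V'\le\vartheta H(x)+\tfrac{\gamma'}2\|\tilde v\|^2+\langle\varphi,\alpha\tilde v+\vartheta x-y\rangle+\tfrac12h^2\|y\|^2 .$$

By (2),
$$\alpha\tilde v+\vartheta x-y=\frac{\alpha^3}{\gamma'D}\big((\gamma+\alpha)\bar v-(1+\alpha)\gamma v\big).$$
Since $\alpha\varphi=\gamma'(v'-\tilde v)$, the inner product above is $O(\alpha^2)\Sigma$. By the Cauchy–Schwarz inequality,
$$\gamma'\|\tilde v\|^2\le(1-\alpha/\gamma')\big((1-\alpha)\gamma\|v\|^2+\alpha\|\bar v\|^2\big).$$
As $(1-\alpha)\gamma/\gamma'=1-O(\alpha)$, we conclude that
$$\mathcal V'\le(1-\alpha)\mathcal V+\tfrac\alpha2\big(\|\bar v\|^2-\|v\|^2\big)+C_2\epsilon h\Sigma.\tag{27}$$

*One step for $x$ and $\bar v$.* Identity (7) is equivalent to
$$x'=(1-\alpha)x+\alpha v'-\alpha h^2a.\tag{28}$$
Square it, and use $2\|x\|\|v'\|\le\frac12\|x\|^2+2\|v'\|^2$ and $\alpha\ge h$. After enlarging $C_2$, this gives
$$\|x'\|^2\le(1-\alpha-\tfrac h2)\|x\|^2+C_2h\mathcal V'+C_2\epsilon h\Sigma.\tag{29}$$
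By (12) and convexity,
$$\|\bar v'\|^2\le\|\bar v\|^2+\tfrac h\epsilon\big(\|v\|^2-\|\bar v\|^2\big).\tag{30}$$

*The potential.* Let $K=4C_2+2$, assume that $K\epsilon\le1/4$, and define
$$U=\mathcal V+\big(\epsilon/\sqrt2+K\epsilon^2\big)\|\bar v\|^2+K\epsilon\|x\|^2 .$$
Adding (27), (29) and (30) with these weights and using (26), we get
$$U'-(1-\alpha)U\le\epsilon h\Big[(2+2C_2-K)\|\bar v\|^2+\big(2C_2-\tfrac K2\big)\|x\|^2\Big]+C\epsilon h(\mathcal V+\mathcal V').$$
The bracket is nonpositive. For small $\epsilon$ it follows that $U'\le e^{-(1-C_3\epsilon)\alpha}U$.

Since $a_0=a_1=0$, Lemma 1(c) gives $E_2\le E_1\le E_0=\sqrt{2\Delta_0}$. Hence $U_2+\|x_2\|^2\le C\Delta_0$, and
$$U_k\le\bar U_k:=C\Delta_0\exp\Big(-(1-C_3\epsilon)\sum_{j<k}\alpha_j\Big)\qquad(k\ge2).$$

It remains to bound $\|x_k\|$. We have $h^2\|a\|\le C\epsilon^2\sqrt{U/\epsilon}$, so (28) gives
$$\|x_{k+1}\|\le(1-\alpha_k)\|x_k\|+C_4\alpha_k\bar U_k^{1/2},$$
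where we may take $C_4\ge1$. Since $\bar U_{k+1}^{1/2}\ge(1-\alpha_k/2)\bar U_k^{1/2}$, induction yields $\|x_k\|\le2C_4\bar U_k^{1/2}$. Thus $\Delta_k=H(x_k)+\frac12\|x_k\|^2\le C\bar U_k$, and (26) proves the theorem for $k\ge2$. For $k<2$ it follows from $\Delta_k\le\Delta_0$. ∎

### Proof of Theorem 3

*Parts 1 and 2.* Let $T=t+3$ in part 1 and $T=\chi t+3$ in part 2. Take $\delta\le1/2$ and $f_0$ from Lemma 3 for this $T$. Choose $\varepsilon\le1/2$ with $t/\sqrt{1-\varepsilon}\le t+1/2$. Apply Theorem 1 with time $t+3$ and $\bar h=\delta^2$, and put $A=(1-\varepsilon)L$.

The iterations that start before time $1$ contribute at most $2$ to the elapsed time. Every later iteration that starts by time $t+3$ has $L_k\ge A$. By induction, for all $k\le N$,
$$T_k\le2+k/\sqrt A\le t+3 .$$
In a geometric run, $L_k\ge A$ implies $L_k\ge\hat L_k(A)$. Then (9) gives
$$T_N\le2+\chi t/\sqrt{1-\varepsilon}+o(1)\le\chi t+3 .$$

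In both cases Lemma 3 applies to every $k\le N$. Since $q(0)-\min q\le1/2$, we have $\Delta_0\le\frac32(f_0(0)-\min f_0)$. Hence $\Delta_k\ge\frac2{15}e^{-\sqrt2T}\Delta_0$. The claims follow because $\frac2{15}e^{-3\sqrt2}>10^{-3}$.

*Part 3.* Every trial value of at least $L$ is accepted. An accepted value is either $\eta_dL_{k-1}$ or $\eta_u$ times a rejected value, so $L_k<\eta_uL$ by induction. The run is geometric, and therefore $L_k\le\hat L_k(L)$. By (9), $T_N\ge\chi t-o(1)$, uniformly over instances. If $L_k\equiv L$, then $T_N=t-o(1)$. In both cases Theorem 2 gives the claim, because $\ell\to\infty$ while $t$ is fixed. ∎

### Proof of Corollary 1

The number $\log_20.9$ is irrational, and $\sqrt2\chi<1.2$ for $\eta_u=2$. Fix a large $t$ and take the instance of Theorem 3, part 2, with $\Gamma=2$ and $\kappa$ large.

We first check that the algorithm produces a run up to iteration $N$. Any finite run can be extended by choosing $L_k=L$, so Theorem 1 applies to it. It gives $L_{k-1}\ge\delta^{-4}$, and hence $L_k\ge0.9\,\delta^{-4}\ge2\ge\sigma_k$. The claim follows by induction. The run is geometric, so
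$$\Delta_k\ge10^{-3}e^{-1.2t}\Delta_0\qquad(k\le N).$$

As in the proof of part 3, $L_k\le\hat L_k(L)<2L$, so $T_k\ge k/\sqrt{2L}$. Once $T_{k-1}\ge1$, Lemma 1(b) gives $\sigma_k\ge17/16$ and $\alpha_k\ge h_k/4$. Thus $\gamma_k$ exceeds $1$ after a time bounded by an absolute constant, and $\sigma_k=2$ from then on.

By Weyl's theorem there is an index $k=N-O(1)$, $k\le N$, with $L/2\le L_k\le1.01L$. For this $k$, the right side of (13) is at most
$$Ce^{-1.4t}\|x_0-x^*\|^2\le2Ce^{-1.4t}\Delta_0,$$
with $C$ absolute. If $L_k$ in (13) is read as the estimate accepted one iteration earlier, the same holds after shifting $k$ by one. The ratio of the two sides of (13) is therefore at least a constant times $e^{0.2t}$, and $t$ is arbitrary. ∎
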